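# Sequential reconstruction of a multifractal function from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reconstruct a function of $d$ variables under $L^\pi$-loss from $n$ noisy evaluations, taken at points chosen in $R$ successive rounds. For a signal with singularity spectrum $D(H)$ observed in white noise, Gloter and Hoffmann obtained the rate exponent

$$v(\pi)=\min_H\frac{H+(d-D(H))/\pi}{2H+d}.$$

We prove that, for a multiplicative cascade, each round of measurement iterates this formula once. The optimal rate is $n^{-w_R+o(1)}$, where $w_0=0$ and $w_R=v\big((1/\pi+w_{R-1})^{-1}\big)$. This holds in an explicit range of losses, which contains $1\le\pi\le3$ for Mandelbrot cascades. With no limit on the number of rounds, and for every $\pi\geq1$, the optimal exponent is obtained by replacing $d$ with $D(H)$ in the denominator. The algorithm uses neither $D$ nor $\pi$.

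We also determine, up to logarithmic factors and for every $R$, $\pi$ and concave $D$, the minimax rate when only the spectrum is prescribed. This gives a necessary and sufficient condition for sequential design to improve the minimax exponent.

*Keywords:* multifractal analysis; sequential design; multiplicative cascade; minimax rate of convergence.
*Mathematics Subject Classification:* 62G08; 62L05; 28A80.

# 1 Introduction

Let $f$ be a bounded Borel function on $\mathcal D=[0,1]^d$. We observe

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\xi_i$ are independent standard Gaussian variables and the points $X_i$ are chosen by the statistician. An *$R$-round procedure* collects the data in $R$ batches and then returns an estimator $\widehat f$. The size and the points of a batch may depend on the earlier batches and on an independent random seed. Thus $R=1$ is a design fixed in advance. We write $R=\infty$ when the number of batches is unrestricted. The error is measured in $L^\pi$, with $1\le\pi<\infty$.

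## 1.1 Multifractal analysis and the choice of the design

A multifractal signal has Hölder exponent $H$ on a set of dimension $D(H)$, for a whole range of values of $H$. Gloter and Hoffmann [9] connected this spectrum with denoising. In white noise of level $n^{-1/2}$, for classes built from Besov spaces and for large enough $\pi$, they showed that the minimax rate is $n^{-v(\pi)}$ up to logarithmic factors, where

$$v(\pi)=\min_H\frac{H+(d-D(H))/\pi}{2H+d}.\tag{1.2}$$

When the minimum is attained where $D(H)<d$, the error comes from a vanishing fraction of the domain, and almost all the measurements are spent elsewhere. One would like to move them to the singularities. But these are dense, they occur with a continuum of strengths, and their positions must be learned from the same data.

We determine how much can be gained. For cascades, the answer is the sequence

$$w_0=0,\qquad w_R=\min_H\frac{H+(d-D(H))\,(1/\pi+w_{R-1})}{2H+d},\tag{1.3}$$

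which starts at $w_1=v(\pi)$ and increases to

$$w_\infty=\min_H\frac{H+(d-D(H))/\pi}{2H+D(H)}.\tag{1.4}$$

## 1.2 Earlier work

Sequential design is known to help in locating an edge; see Korostelev [14] and Hall and Molchanov [10]. Castro, Willett and Nowak [8] proved that it does not improve the rate over Hölder balls, and obtained faster rates for piecewise constant functions by multistage sampling.

The closest work is that of Bull [7]. In dimension one, he obtained near-optimal locally uniform rates for functions of a Besov ball that are also *detectable*, meaning that roughness at fine scales is signalled at coarser ones. Our notion of an exposed function has the same purpose, and our equal division of the budget between scales is related to his allocation rule. To our knowledge, no earlier result expresses a sequential rate through the singularity spectrum or gives the optimal sequential rate for a cascade.

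We also borrow adaptive dyadic approximation from Birman and Solomyak [4], the comparison of estimators across precisions from Lepski [15], and the use of oscillations from Jaffard [12]. Lower bounds for a limited number of rounds appear in the theory of batched bandits [19].

## 1.3 Organisation and results of the paper

Section 2 defines the spectra, the function classes and the cascades. In Section 3, Theorem 3.1 shows that a simple algorithm attains (1.3) for functions whose oscillations are visible on a grid and multiply across scales. Theorem 3.2 shows that no procedure does better on a cascade, even if its law is known. This lower bound concerns the sample paths of the cascade itself; no least favourable prior is substituted for it.

Theorem 3.5 gives the minimax rate when only the spectrum is prescribed. Singularities can then be hidden, and the exponent is the value of a convex program. Examples are given in Section 4 and proofs in Section 5. The appendix (Section 6) collects the classical results we use and checks our assumptions for cascades.

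# 2 Multifractal formalism and function classes

## 2.1 Oscillations and spectra

Dyadic cubes are closed, and a cube of level $j$ has side $2^{-j}$. When we speak of the cube of level $j$ containing $x$, we disregard the null set of points lying on a face. We write $|E|$ for Lebesgue measure, and $\lesssim$ for an inequality up to a factor independent of $n$.

Fix an integer $m\ge1$. All polynomials have total degree less than $m$. The oscillation of $f$ on a set $E$ is

$$\omega(E)=\min_P\sup_E|f-P|,$$

and $\omega_j(x)$ is the oscillation on the cube of level $j$ containing $x$.

**Definition 2.1.** *An admissible spectrum is a continuous, concave, non-decreasing function $D:[H_0,\infty)\to[0,d]$, with $H_0\ge0$, which first reaches the value $d$ at some $\bar H\in(0,\infty)$. We set $D(H)=-\infty$ for $H<H_0$. For $r\ge1$, the class $\mathcal M(D,r)$ consists of the functions with $\sup|f|\le r$ and*

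$$\operatorname{Card}\{Q\text{ of level }j:\ \omega(Q)>r2^{-jH}\}\le r2^{jD(H)}\qquad(j\ge1,\ H\ge0).$$

Thus $D$ is the increasing part of a spectrum, continued by the constant $d$. Minima in $H$ are over $[H_0,\bar H]$. The scaling function of $D$ is

$$\zeta(p)=\min_H\{pH+d-D(H)\},\qquad p>0.$$

It is positive, concave and non-decreasing, with $\zeta(0+)=0$. It plays the role of $p\,s(1/p)$ in [9].

We define $v(\pi)$ by (1.2) for all $\pi>0$, and let $p(\pi)$ be the unique solution of

$$p+2\zeta(p)/d=\pi.\tag{2.1}$$

This is the fundamental equation of [9]. The function $p(\cdot)$ is increasing, and $v(\cdot)$ is continuous and non-increasing.

**Lemma 2.2.** *For $p=p(\pi)$ we have*

$$p/\pi=1-2v(\pi),\qquad \zeta(p)/\pi=d\,v(\pi).\tag{2.2}$$

*The sequence $w_R$ is non-decreasing and tends to $w_\infty$. If $1/\pi_\infty=1/\pi+w_\infty$, then $w_\infty=v(\pi_\infty)$, and $p^\sharp:=p(\pi_\infty)$ solves*

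$$p+(\pi+2)\zeta(p)/d=\pi.\tag{2.3}$$

*Proof.* Put $w=\zeta(p)/(d\pi)$. By (2.1), $p/\pi=1-2w$. Hence

$$H+\frac{d-D(H)}\pi-w(2H+d)=\frac{pH+d-D(H)-\zeta(p)}\pi .$$

The right-hand side has minimum $0$, so $w=v(\pi)$.

The map in (1.3) is continuous, non-decreasing and bounded by $1/2$, so $w_R$ increases to a fixed point $w$. Being a fixed point means that $H+(d-D(H))/\pi\ge w(2H+D(H))$ for all $H$, with equality somewhere. Thus $w=w_\infty$, where a ratio with zero denominator is read as $+\infty$. Finally, (2.3) follows from (2.2) at $\pi_\infty$. $\square$

## 2.2 Exposed functions and fusion rules

Fix an integer $b\geq0$ with $2^b\ge m$. For a cube $Q$ of level $j$, let $G(Q)$ be the set of vertices of its subcubes of level $j+b$.

**Definition 2.3.** *The function $f$ is exposed if there is a constant $C$ such that $\omega(Q)\le C\,\omega(G(Q))$ for every dyadic cube $Q$.*

For example, every monotone function on $[0,1]$ is exposed, with $m=1$ and $b=0$.

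**Definition 2.4.** *The function $f$ obeys the fusion rules up to order $\bar p$ if, for all $\eta>0$, $R\ge1$ and $0<p_1\le\dots\le p_R\le\bar p$, there is a constant $C$ such that*

$$\int_{\mathcal D}\prod_{k=1}^R\Big(\frac{\omega_{l_k}(x)}{\omega_{i_k}(x)}\Big)^{p_k}dx\le C\,2^{\eta l_R}\prod_{k=1}^R2^{-(l_k-i_k)\zeta(p_k)}\tag{2.4}$$

*whenever $0\le i_1\le l_1\le i_2\le\dots\le l_R$. Here $0/0=1$.*

For $R=1$ and $i_1=0$, this is the usual bound on a structure function. The name comes from turbulence, where such factorisations over disjoint ranges of scales were studied in [17, 2].

## 2.3 Cascades

Attach to the dyadic cubes $Q\ne\mathcal D$ independent copies $A_Q$ of a positive, non-constant random variable $A$. Set $\Pi_Q=\prod_{Q\subset Q'\ne\mathcal D}A_{Q'}$. We consider two models.

**Model I: the Mandelbrot cascade.** Here $d=m=1$. We assume that $\mathbb EA=1/2$, $\mathbb E[A\log A]<0$, and $\mathbb EA^q<\infty$ for all real $q$. The cascade measure gives $Q$ the mass $\Pi_QZ_Q$, where $Z_Q$ depends only on the weights strictly below $Q$ and has a fixed law with mean one [13]. The signal $f$ is the distribution function of this measure. It is the process of [9, Section 4.6], with generator $W=2A$.

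**Model II: a cascade in dimension $d$.** Here $m=d+1$ and $0<a_-\le A\le a_+<1$. Let $\varphi(x)=\prod_i(1-|2x_i-1|)_+$, and let $\varphi_Q$ be its rescaling to $Q$, with height one. The signal is $f=\sum_Q\theta_Q\Pi_Q\varphi_Q$, with independent fair signs $\theta_Q$.

In both models put $\zeta_0(p)=-\log_2\mathbb EA^p$, and let

$$D(H)=\inf_{p>0}\{pH-\zeta_0(p)+d\}$$

on the half-line where this quantity is non-negative. This spectrum is admissible, with $0<H_0<\bar H$. In Model I it is almost surely the increasing part of the singularity spectrum of the measure [18, 1]. Define

$$p_A=\sup\{p>0:\ p\zeta_0'(p)-\zeta_0(p)+d\ge0\}\in(0,\infty].$$

Legendre duality gives $\zeta(p)=\zeta_0(p)$ for $p\le p_A$.

**Proposition 2.5.** *In both models, $f$ is almost surely exposed and obeys the fusion rules up to every finite order $\bar p\le p_A$.*

The proof is in Section 6.2.

# 3 Main results

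## 3.1 The refinement algorithm

Fix a finite $R$, and put $L=\lceil\log_2n\rceil+2$ and $B=n/L^{R+3}$. The algorithm maintains a partition of $\mathcal D$ into *strata*. A stratum $\sigma$ has a label $(j,a)$ and is a union of cubes of level $j$, each carrying a polynomial. Initially there is one stratum, $\mathcal D$, with label $(0,1)$ and polynomial $0$.

In each round, every stratum $\sigma$ with label $(j,a)$ is treated as follows. Put

$$\beta_l=\big(|\sigma|2^{ld}/B\big)^{1/2}.$$

1. For every $l\ge j$ with $\beta_l\le a$, and every cube $Q\subset\sigma$ of level $l$, average $\lceil L^2/\beta_l^2\rceil$ observations at each point of $G(Q)$. The cube *passes* if some polynomial is within $2\beta_l$ of these averages.
2. For $x\in\sigma$, descend through the cubes containing $x$, starting at level $j$. Stop at the first level $l$ at which the cube passes or $\beta_l>a$. In the first case, give the cube the fitted polynomial. In the second, keep the old one.
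3. The points of $\sigma$ that stop at level $l$ form a new stratum, with label $(l,\min\{a,\beta_l\})$.

After $R$ rounds, $\widehat f$ is the resulting piecewise polynomial.

Since $|\sigma|\ge2^{-jd}$ and $a\le1$, each stratum involves at most $L$ levels. There are therefore at most $L^k$ strata after $k$ rounds, and all levels are at most $RL$. Each pair $(\sigma,l)$ costs at most $2(2^b+1)^dL^2B$ observations, so the total is at most $n$ for large $n$. The algorithm depends only on $n,R,d,m,b$.

## 3.2 Upper bound

**Theorem 3.1.** *Let $D$ be admissible. Let $f$ be exposed and obey the fusion rules up to order $\bar p$. Let $R<\infty$, $\pi\ge1$ and $\eta>0$. With probability tending to one, the refinement algorithm satisfies the following bounds.*

- *If $p(\pi)\le\bar p$, then $\|\widehat f-f\|_{L^\pi}\le n^{-w_R+\eta}$.*
- *If $p^\sharp\le\bar p$, then $\|\widehat f-f\|_{L^\pi}\le n^{-w_\infty(1-\pi/R)+\eta}$.*

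## 3.3 Lower bound

**Theorem 3.2.** *Let $f$ follow Model I or II. There is a constant $c>0$ such that, for all $\pi\ge1$, $R\in\{1,2,\dots,\infty\}$ and $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf\ \mathbb P\big[\|\widehat f-f\|_{L^\pi}\ge n^{-w_R-\eta}\big]\ge c .$$

*The infimum is over all $R$-round procedures, and the probability includes the randomness of $f$.*

Define the *optimal exponent* as the supremum of the numbers $w$ for which some sequence of $R$-round procedures has error at most $n^{-w}$ with probability tending to one.

**Corollary 3.3.** *In Models I and II, the optimal exponent for $R=\infty$ is $w_\infty$, for every $\pi\ge1$. For finite $R$ it is $w_R$ whenever $p(\pi)\le p_A$. In Model I this condition holds for all $\pi\le3$. Moreover,*

$$w_1<w_2<\dots<w_\infty .$$

*Proof.* If $p_A<\infty$, then $\zeta(p_A)=d+p_AH_0>d$, whereas $\zeta(p^\sharp)<d$ by (2.3). Hence $p^\sharp<p_A$. The statements on optimal exponents now follow from Proposition 2.5 and the two theorems, on taking $R$ large in the second part of Theorem 3.1.

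In Model I we have $p_A>1$ and $\zeta(1)=1$, so $p(3)=1$. Finally, $\zeta$ is concave, and strictly concave near $0$, so $\zeta(p)/p$ is strictly decreasing. By (2.2), so is $v$. Induction in (1.3) gives the strict inequalities. $\square$

**Remark 3.4.** For finite $R\geq2$ and $p(\pi)>p_A$, we do not identify the optimal exponent of a cascade. The theorems place it between $w_\infty(1-\pi/R)$ and $w_R$.

## 3.4 Minimax rates for a prescribed spectrum

We now assume only that $f\in\mathcal M(D,r)$. For $(h,\kappa,\mu)\in[0,\infty)^3$ put $t=(\kappa+\mu)/d$, and define

$$\mathcal C=\{(h,\kappa,\mu):\ t=0\ \text{ or }\ \kappa\le tD(h/t)\}.$$

This is a closed convex cone. Membership means that the spectrum allows $n^\kappa$ equal cubes, of total volume $n^{-\mu}$, on which the oscillation is $n^{-h}$. With $\mu_0=0$, set

$$v_R=\inf\Big\{h+\frac{\mu_R}\pi:\ (h,\kappa_k,\mu_k)\in\mathcal C,\ \ 2h+\kappa_k+\mu_R-\mu_{k-1}\ge1\ \ (1\le k\le R)\Big\},\tag{3.1}$$

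$$v_\infty=\inf\Big\{h+\frac\mu\pi:\ (h,\kappa,\mu)\in\mathcal C,\ (h,\kappa,\mu')\in\mathcal C,\ \ 2h+\kappa+\mu-\mu'\ge1\Big\}.\tag{3.2}$$

Homogeneity gives $v_1=v(\pi)$. Taking $h=1/2$ and all other variables zero shows that these exponents are at most $1/2$.

**Theorem 3.5.** *Let $D$ be admissible with $\bar H\le m$. For all $r\ge1$, $\pi\ge1$ and $R\in\{1,2,\dots,\infty\}$, there is a constant $C$ such that*

$$n^{-v_R}\lesssim\inf\ \sup_{f\in\mathcal M(D,r)}\mathbb E\big[\|\widehat f-f\|_{L^\pi}^\pi\big]^{1/\pi}\lesssim n^{-v_R}(\log n)^C,$$

*where the infimum is over all $R$-round procedures. The upper bound is attained by a procedure that does not depend on $D$, $r$ or $\pi$. For $R=\infty$ it uses $O(\log^2n)$ rounds.*

**Corollary 3.6.** *If $D(H)/d>H/\bar H$ at every minimiser $H$ of (1.2), then $v_2>v_1$. Otherwise $v_\infty=v_1$.*

So either two rounds already improve the minimax exponent, or no sequential procedure does.

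**Remark 3.7.** The lower bound uses $C^\infty$ functions in $\mathcal M(D,1)$. Adding a fixed $f_0\in\mathcal M(D,r)$ to them gives functions in $\mathcal M(D,r+1)$ with the same pointwise Hölder exponents as $f_0$. As in [9], the lower bound therefore persists among functions with the singularity spectrum of $f_0$.

# 4 Examples and applications

## 4.1 Monofractal functions

If $H_0=\bar H$, then $v_R=w_R=\bar H/(2\bar H+d)$ for all $R$ and $\pi$. This agrees with the negative result of [8] for Hölder balls.

## 4.2 Generic Besov spectra and lacunary series

The generic spectra of Jaffard [11], on which [9] is based, satisfy $D(H)\le p_cH$ and $\bar H=d/p_c$, where $p_c$ is his critical index. The spectra of the lacunary wavelet series in [9, Section 4.5] lie on a line through the origin. In both cases $D(H)/d\le H/\bar H$ everywhere, so $v_\infty=v_1$ for every loss. A minimax gain requires a spectrum that rises above the chord from the origin to $(\bar H,d)$.

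## 4.3 Log-normal cascades

In Model I, let $A$ be log-normal, so that $\zeta_0(p)=(1+\lambda)p-\lambda p^2$ with $0<\lambda<1$. Then $p_A=\lambda^{-1/2}$, and Corollary 3.3 gives the optimal exponent for every $R$ as soon as $\pi\le(3+2\lambda)\lambda^{-1/2}-2$.

For $\lambda=1/2$ and $\pi$ in this range,

$$v(\pi)=\frac12\Big(1-\frac1{2+\sqrt{4-\pi}}\Big).$$

With $\pi=3$ we find $w_1=1/3$, $w_2\approx0.3604$ and $w_\infty=13/36\approx0.3611$. The second round brings most of the gain.

For the log-normal spectrum, the condition of Corollary 3.6 reads $p(\pi)<2/(1+\lambda)$. When $\lambda=1/2$ this is $\pi<32/9$. For larger $\pi$, sequential design still improves the exponent for the cascade, but not for the worst function with the same spectrum.

# 5 Proofs

## 5.1 Proof of Theorem 3.1

With probability at least $1-2ne^{-L^2/2}$, every average is within its own $\beta_l$ of the true value. We work on this event. Constants may depend on $f$.

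**Step 1: What a label says.** If a cube $Q$ passes with a polynomial $P$, then $|f-P|\le3\beta_l$ on $G(Q)$. Exposure gives $\omega(Q)\lesssim\beta_l$. Since $2^b\geq m$, the supremum of a polynomial on $Q$ is bounded by a constant times its maximum on $G(Q)$. Comparing $P$ with a best approximation of $f$ gives $\sup_Q|f-P|\lesssim\beta_l$. By induction, on a stratum with label $(j,a)$,

$$|\widehat f-f|\lesssim a,\qquad\omega_j\lesssim a,\tag{5.1}$$

where $\widehat f$ is the current piecewise polynomial. On the other hand, a tested cube that fails has $\omega(Q)>\beta_l$.

Consider a chain of strata $\mathcal D=\sigma_0\supset\dots\supset\sigma_R$ with labels $(j_k,a_k)$. By construction,

$$a_k^2\le|\sigma_{k-1}|\,2^{dj_k}/B.\tag{5.2}$$

Put $l_k=\max\{j_k-1,j_{k-1}\}$. On $\sigma_k$ we have

$$\omega_{l_k}/\omega_{j_{k-1}}\gtrsim a_k/a_{k-1}.\tag{5.3}$$

Indeed, if $j_k=j_{k-1}$, the left-hand side is $1$ and $a_k\le a_{k-1}$. Otherwise the cube of level $j_k-1$ was tested and failed. Then $\omega_{l_k}>2^{-d/2}a_k$, and (5.1) bounds the denominator.

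**Step 2: The volume of a stratum.** Write $h_k=-\log_2a_k$, and let $\Delta$ denote an increment from $k-1$ to $k$. Given $p_1\le\dots\le p_R\le\bar p$, define $\mu_0=0$ and

$$\Delta\mu_k=\zeta(p_k)\Delta j_k-p_k\Delta h_k .$$

Fix a small $\gamma>0$. All levels are $O(\log n)$, so (2.4), (5.3) and Markov's inequality give

$$|\sigma_k|\lesssim n^\gamma2^{-\mu_k}.\tag{5.4}$$

Put $\ell=(1-2\gamma)\log_2n$. By (5.2), for large $n$,

$$2h_k+dj_k-\mu_{k-1}\ge\ell\qquad(1\le k\le R).\tag{5.5}$$

**Step 3: The first bound.** Put $x_k=w_{R-k+1}$, so that $x_1\ge\dots\ge x_{R+1}=0$. Choose $p_k=p\big((1/\pi+x_{k+1})^{-1}\big)$. This sequence is non-decreasing and ends at $p(\pi)$. By (2.2) and (1.3),

$$\Delta h_k+(1/\pi+x_{k+1})\Delta\mu_k=x_k(2\Delta h_k+d\Delta j_k).\tag{5.6}$$

Summing by parts and using (5.5), we obtain

$$h_R+\frac{\mu_R}\pi=\sum_{k=1}^R(x_k-x_{k+1})(2h_k+dj_k-\mu_{k-1})\ge w_R\,\ell .$$

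By (5.1) and (5.4), the stratum $\sigma_R$ contributes at most a constant times $n^\gamma2^{-\pi w_R\ell}$ to $\|\widehat f-f\|_{L^\pi}^\pi$. There are at most $L^R$ strata and $\gamma$ is arbitrary, so the first bound follows.

**Step 4: The second bound.** Take $p_k=p^\sharp$ for all $k$. Then (5.6) holds with both $x_k$ and $x_{k+1}$ replaced by $w_\infty$. Hence

$$h_k+\mu_k/\pi=w_\infty(2h_k+dj_k-\mu_k)\ge w_\infty(\ell-\Delta\mu_k).$$

If $\Delta\mu_k\le\pi\ell/R$ for some $k$, then

$$|\sigma_R|a_R^\pi\le|\sigma_k|a_k^\pi\lesssim n^\gamma2^{-\pi w_\infty(1-\pi/R)\ell}.$$

Otherwise $\mu_R>\pi\ell$, and (5.4) with $a_R\le1$ gives a smaller bound. We sum over the strata as before. $\square$

## 5.2 A lower bound for a limited number of rounds

Both lower bounds rest on the next lemma. We follow a random chain of nested cubes, and in round $k$ we erase the details of $f$ inside the $k$-th cube. The lemma gives conditions under which a procedure cannot notice.

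Let $f$ be a random function, and let $\mathcal D=c_0\supset c_1\supset\dots\supset c_R$ be random dyadic cubes of deterministic levels. Let $g_1,\dots,g_R$ be random functions with $g_k=f$ outside the interior of $c_k$. Put $\mathcal G_k=\sigma(c_i,g_i:\ i\le k)$. All these objects are independent of the noise and of the seed. Conditional statements refer to regular conditional laws.

**Lemma 5.1.** *Let $K_0=1$, let $K_1,\dots,K_R,\rho>0$, and put $\delta=1/(256R^2)$. Assume that, for $1\le k\le R$:*

- *(a) $\mathbb E\big[\max_Q\mathbb P(c_k=Q\mid f)\big]\le1/K_k$;*
- *(b) $\sup_x\mathbb E\big[(f-g_k)^2(x)\mid\mathcal G_{k-1}\big]\le\delta K_{k-1}/n$;*
- *(c) $\inf_g\mathbb P\big[\|f-g\|_{L^\pi(c_R)}\ge\rho\mid\mathcal G_R\big]\ge1/2$, the infimum being over fixed functions $g$.*

*Then every $R$-round procedure satisfies*

$$\mathbb P\big[\|\widehat f-f\|_{L^\pi}^\pi\ge K_R\rho^\pi/8\big]\ge1/8 .$$

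*For a chain of length $R=1$, the same conclusion holds for all sequential procedures if (b) is replaced by*

- *(b′) $\sup_x\mathbb E\big[(f-g_1)^2(x)\mid\mathcal G_1\big]\le\delta K_1/n$.*

*Proof.* We may give the procedure exactly $n$ points in each round. Let $N_k$ be the number of points of round $k$ in the interior of $c_{k-1}$, and set

$$E_k=\{N_i\le8Rn/K_{i-1}\text{ for all }i\le k\}.$$

Given $f$, the data are independent of the chain. So (a) gives $\mathbb EN_k\le n/K_{k-1}$, and $\mathbb P(E_R)\ge7/8$.

We introduce two other joint laws for the signal, the chain, the $g_k$, the seed and the data. Under $\mathbb P^\circ$, round $k$ is answered using $g_k$ in place of $f$. Under $\widetilde{\mathbb P}$, it is answered using $g_k$ on $E_k$ and using $f$ otherwise. These two laws agree on $E_k$ up to the end of round $k$. The chain rule for the Kullback divergence gives

$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\frac12\sum_{k=1}^R\mathbb E^\circ\Big[1_{E_k}\sum_{X_i\text{ in round }k}(f-g_k)^2(X_i)\Big].$$

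Under $\mathbb P^\circ$, the points of round $k$ and the event $E_k$ are determined by $\mathcal G_{k-1}$, the seed and the earlier noise. Only the $N_k$ points inside $c_{k-1}$ contribute. By (b), the divergence is at most $4R^2\delta=1/64$. By Pinsker's inequality, the total variation distance is at most $1/8$. In particular, $\mathbb P^\circ(E_R)=\widetilde{\mathbb P}(E_R)\ge3/4$.

Let $\mathcal S$ be the set of cubes $Q$, of the same level as $c_R$, with $\|\widehat f-f\|_{L^\pi(Q)}\ge\rho$. Under $\mathbb P^\circ$, both $\widehat f$ and $E_R$ are determined by $\mathcal G_R$, the seed and the noise. By (c), $\mathbb P^\circ(E_R,\ c_R\in\mathcal S)\ge3/8$. This event has the same probability under $\widetilde{\mathbb P}$, so $\mathbb P(c_R\in\mathcal S)\ge1/4$.

On the other hand, (a) gives $\mathbb P(c_R\in\mathcal S,\ \operatorname{Card}\mathcal S\le K_R/8)\le1/8$. Hence $\operatorname{Card}\mathcal S>K_R/8$ with probability at least $1/8$, which is the claim.

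For the last assertion, let $\mathbb P^\circ$ use $g_1$ throughout. Let $\widetilde{\mathbb P}$ use $g_1$ as long as the number of points placed inside $c_1$, the current one included, is at most $8n/K_1$, and use $f$ afterwards. Replace $E_R$ by the event that this limit is never exceeded. It has $\mathbb P$-probability at least $7/8$ by (a), and the divergence is at most $4\delta$ by (b′). The rest is unchanged. $\square$

## 5.3 Proof of Theorem 3.2

Assume first that $R$ is finite.

**Step 1: A path of exponents.** Take $H_1,\dots,H_R\in(H_0,\bar H)$, and define $u_k>0$ by

$$(2H_1+d)u_1=1,\qquad(2H_k+d)u_k=(d-D(H_{k-1}))\,u_{k-1}.$$

Put

$$t_k=\sum_{i\le k}u_i,\quad h_k=\sum_{i\le k}H_iu_i,\quad\kappa_k=\sum_{i\le k}D(H_i)u_i,\quad\mu_k=dt_k-\kappa_k .$$

Summing the defining relations gives $2h_k+dt_k=1+\mu_{k-1}$, that is,

$$2h_k+du_k=1-\kappa_{k-1}.\tag{5.7}$$

Moreover, $h_R+\mu_R/\pi=\Phi_{H_1}\circ\dots\circ\Phi_{H_R}(0)$, where $\Phi_H(w)$ is the ratio in (1.3) with $w$ in place of $w_{R-1}$. By continuity, we can choose the $H_k$ so that this number is as close to $w_R$ as we wish.

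**Step 2: The chain.** Let $N=(1+\varepsilon)\log_2n$ and $j_k=\lfloor Nt_k\rfloor$, where $\varepsilon>0$ is small. Let $\gamma>0$ be much smaller than $\varepsilon$. Given $c_{k-1}$, call a cube $Q\subset c_{k-1}$ of level $j_k$ *suitable* if

$$\big|\log_2(\Pi_Q/\Pi_{c_{k-1}})+NH_ku_k\big|\le\gamma N .$$

Choose $c_k$ uniformly among the suitable cubes, or among all the subcubes of level $j_k$ if none is suitable. This choice involves no weight beyond level $j_k$, so the cascade below $c_k$ has its original law.

The function $D$ is strictly increasing on $[H_0,\bar H]$. Applying (6.1) at $H_k$ and at a slightly smaller exponent, we see that with probability tending to one

$$\text{there are at least }2^{N(D(H_k)u_k-\gamma)}\text{ suitable cubes at each step }k.\tag{5.8}$$

In Model I, let $g_k$ be $f$ with its restriction to $c_k$ replaced by the affine interpolant. In Model II, obtain $g_k$ by deleting the terms with $Q\subset c_k$, and put $Z_Q=1/(1-a_+)$. In both models, $f-g_k$ is $\Pi_{c_k}$ times the rescaling to $c_k$ of a continuous function $F_k$. This function has a fixed law and satisfies $|F_k|\le Z_{c_k}$.

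Consider the following involution inside $c_R$: take the mirror image of the weights in Model I, and reverse the signs in Model II. It changes $F_R$ into $F_R^\dagger=-F_R(1-\cdot)$, respectively $F_R^\dagger=-F_R$. In both cases the value at the centre changes sign. In Model II this value is $\pm1$. In Model I it is half the difference of two independent, non-constant masses. Hence $F_R\ne F_R^\dagger$ with a fixed positive probability.

Let $\Omega$ be the event that (5.8) holds, that $Z_{c_k}\le2^{\gamma N}$ for all $k$, and that $\|F_R-F_R^\dagger\|_{L^\pi}\ge2^{-\gamma N}$. Then $\mathbb P(\Omega)\to\mathbb P(F_R\ne F_R^\dagger)>0$.

**Step 3: Application of Lemma 5.1.** We work with the law conditioned on $\Omega$.

Given all the weights and signs, the probability of $\Omega\cap\{c_k=Q\}$ is at most $2^{-N(\kappa_k-k\gamma)}$. So (a) holds with $K_k=\mathbb P(\Omega)2^{N(\kappa_k-k\gamma)}$.

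For (b), consider the automorphisms of the dyadic tree that act inside $c_{k-1}$ and move the subtrees rooted at level $j_k$ rigidly. Applied to the weights, the signs and the chain, they preserve the joint law and the event $\Omega$. They also leave $c_i$ and $g_i$ unchanged for $i<k$; in Model I this is because the mass of $c_i$ does not change. They act transitively on the subcubes of level $j_k$. Hence $c_k$ is uniform in $c_{k-1}$, given $\mathcal G_{k-1}$. By (5.7),

$$\mathbb E\big[(f-g_k)^2(x)\mid\mathcal G_{k-1}\big]\le2^{-N(du_k+2h_k)+O(\gamma N)}=K_{k-1}\,n^{-1-\varepsilon+O(\gamma)} .$$

This gives (b) for small $\gamma$ and large $n$.

The involution of Step 2 preserves the law, $\Omega$ and $\mathcal G_R$. By the triangle inequality, (c) holds with $\rho=2^{-N(h_R+dt_R/\pi)-O(\gamma N)}$. Therefore

$$\|\widehat f-f\|_{L^\pi}\ge n^{-(1+\varepsilon)(h_R+\mu_R/\pi)-O(\gamma)}$$

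with unconditional probability at least $\mathbb P(\Omega)/8$. This proves the theorem for finite $R$.

**Step 4: The case $R=\infty$.** Use the same construction with a chain of length one and $u_1=1/(2H_1+D(H_1))$. Then $2h_1=1-\kappa_1$. On $\Omega$ we have $(f-g_1)^2\le K_1n^{-1-\varepsilon+O(\gamma)}$, which gives (b′). Conditions (a) and (c) are checked as before. The exponent $h_1+\mu_1/\pi$ is now the ratio in (1.4) at $H_1$, and we optimise over $H_1$. $\square$

## 5.4 Proof of Theorem 3.5: lower bound

For $t>0$, the condition defining $\mathcal C$ can be written $\mu\ge t(d-D(h/t))$. The right-hand side is non-decreasing in $t$. Hence

$$(h,\kappa,\mu)\in\mathcal C,\quad0\le\kappa'\le\kappa\quad\Longrightarrow\quad(h,\kappa',\mu)\in\mathcal C.\tag{5.9}$$

Since $\bar H\le m$, we also have

$$h\ge m(\kappa+\mu)/d\quad\Longrightarrow\quad(h,\kappa,\mu)\in\mathcal C.\tag{5.10}$$

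**Step 1: A monotone minimiser.** Take a feasible point of (3.1), and let $\phi(\kappa)=\min\{\mu:(h,\kappa,\mu)\in\mathcal C\}$, with $\min\emptyset=\infty$. By (5.9), $\phi$ is non-decreasing. Keep $h$ and $\mu_R$. Starting from $\tilde\mu_0=0$, replace the other variables by

$$\tilde\kappa_k=(1-2h-\mu_R+\tilde\mu_{k-1})_+\quad(k\le R),\qquad\tilde\mu_k=\phi(\tilde\kappa_k)\quad(k<R).$$

Induction shows that $\tilde\kappa_k\le\kappa_k$ and $\tilde\mu_k\le\mu_k$, and that both new sequences are non-decreasing. Also $\tilde\mu_{R-1}\le\phi(\kappa_R)\le\mu_R$, so $\tilde\kappa_k\le1$. The new point is feasible. By compactness, (3.1) has a minimiser for which $(\kappa_k)$ and $(\mu_k)$ are non-decreasing. Fix one, and put $\kappa_0=0$.

**Step 2: A prior.** Let $N=\log_2n$, and let generation $0$ consist of $\mathcal D$. To form generation $k$, perform two operations independently in each cube of generation $k-1$:

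- choose uniformly one subcube lying $\lceil N(\mu_k-\mu_{k-1})/d\rceil$ levels lower;
- split it into all its subcubes lying $\lceil N(\kappa_k-\kappa_{k-1})/d\rceil$ levels lower still.

Generation $k$ has $K_k\asymp n^{\kappa_k}$ cubes, of total volume $V_k\asymp n^{-\mu_k}$. The rounding errors are bounded and non-negative. Since $\mathcal C$ is stable under addition, (5.10) gives a constant $C_1$ such that, with $\alpha=Nh+C_1$,

$$(\alpha,\log_2K_k,-\log_2V_k)\in\mathcal C\qquad(0\le k\le R).\tag{5.11}$$

Let $\psi\ne0$ be smooth and supported inside $\mathcal D$, with $|\psi|\le1$. Let $a=c2^{-\alpha}$, with $c>0$ small. Put $f=a\sum_Q\theta_Q\psi_Q$, where the sum is over generation $R$, the function $\psi_Q$ is the rescaling of $\psi$ to $Q$, and the $\theta_Q$ are independent fair signs.

We check that $f\in\mathcal M(D,1)$. Let $l$ be the level of generation $R$. For $j\le l$, let $2^{y_j}$ be the number of cubes of level $j$ on which $f\not\equiv0$. The points $(\alpha,y_j,dj-y_j)$ lie on the polygonal line through the points (5.11) and the corners $(\alpha,\log_2K_{k-1},-\log_2V_k)$. This line lies in $\mathcal C$, by (5.9) and convexity. So at most $2^{jD(\alpha/j)}$ cubes of level $j$ have non-zero oscillation, and that oscillation is at most $2^{-\alpha}$. As $D$ is non-decreasing, this is the required bound at level $j$.

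For $j>l$, Taylor's formula bounds the oscillation by $2^{-\alpha-m(j-l)}$, and at most $K_R2^{d(j-l)}$ cubes are concerned. The same argument applies, because $(m,d,0)\in\mathcal C$.

**Step 3: Conclusion.** Choose $c_R$ uniformly in generation $R$, and let $c_k$ be its ancestor in generation $k$. Let $g_k=f1_{\mathcal D\setminus c_k}$. Condition (a) of Lemma 5.1 is clear. Given $\mathcal G_{k-1}$, the construction inside $c_{k-1}$ keeps its original law. Therefore

$$\mathbb E\big[(f-g_k)^2(x)\mid\mathcal G_{k-1}\big]\le a^2\frac{V_R}{V_{k-1}}\frac{K_{k-1}}{K_k}\lesssim c^2\frac{K_{k-1}}n,$$

by the constraints in (3.1). This gives (b) for small $c$. By symmetry of the signs, (c) holds with $\rho^\pi=a^\pi\|\psi\|_{L^\pi}^\pi V_R/K_R$. The risk is thus at least a constant times $aV_R^{1/\pi}\asymp n^{-v_R}$.

For $R=\infty$, we may assume in (3.2) that $\mu'\le\mu$ and $\kappa\le1$, so a minimiser exists. Use two generations, with parameters $(\kappa,\mu')$ and $(\kappa,\mu)$. Apply the last part of Lemma 5.1 with $c_1$ uniform in the first generation. Condition (b′) follows from $a^2V_2/V_1\lesssim c^2K_1/n$, and the conclusion is the same. $\square$

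## 5.5 Proof of Theorem 3.5: upper bound

A grid may now miss the singularities, so we search at random points.

**Step 1: The algorithm.** Put $J=\lceil(\log n)^2\rceil$. Let $R'=R$ if $R$ is finite, and $R'=J+2$ otherwise. For each precision $a=2^i$ with $i\in\mathbb Z$ and $|i|\le\log_2n$, we run the following search. All the searches run in parallel.

A *query* is the average of $\lceil J/a^2\rceil$ observations at one point. Put $M=\big\lfloor n/(J^3\lceil J/a^2\rceil)\big\rfloor$ and $T_0=\{\mathcal D\}$. Let $U_{k,j}$ be the union of the cubes of level $j$ in $T_k$.

In round $k$, query $M$ independent uniform points in each non-empty set $U_{k-1,j}$. Then form $T_k$ by adding to $T_{k-1}$ every cube of level at most $J$ in which the answers of round $k$ cannot all be fitted within $2a$ by one polynomial. Each $T_k$ contains the ancestors of its elements. The total cost of the searches is at most $n$ for large $n$.

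Let $j_k(x)$ be the level of the smallest cube of $T_k$ containing $x$. Given $x$, put $j=j_{R'-1}(x)$ and $U=U_{R'-1,j}$. Let $l$ be the largest integer with

$$M2^{-ld}\ge30J|U|,$$

and $l=-\infty$ if $M=0$. If $l\le j$, set $\widehat f_a(x)=0$. Otherwise let $S(x)$ be the cube of level $l$ containing $x$, and consider the points of the last sample from $U$ that fall in $S(x)$. Let $\widehat P$ minimise the number of these points with residual larger than $4a$ in absolute value. Set $\widehat f_a(x)=\widehat P(x)$.

The functions $\widehat f_a$ are combined in Step 4.

**Step 2: A sufficient condition for accuracy.** The sets $\{y\in Q:|f(y)-P(y)|>\beta\}$, with $Q$, $P$ and $\beta$ varying, form a Vapnik–Chervonenkis class whose dimension is bounded in terms of $d$ and $m$. We apply (6.2) to each sample, conditionally on the past. Outside an event whose probability is smaller than any power of $1/n$, every query has error at most $a$, and

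$$\nu(E)\le2\nu_M(E)+J/M,\qquad\nu_M(E)\le2\nu(E)+J/M\tag{5.12}$$

for all sets $E$ of this class and all samples. Here $\nu$ is the sampling law and $\nu_M$ the empirical law. We assume this until the last lines of the proof.

Suppose that $l>j$ and that some polynomial $P$ satisfies

$$|f(x)-P(x)|\le3a,\qquad\big|S(x)\cap\{|f-P|>3a\}\big|\le|S(x)|/10.\tag{5.13}$$

A residual above $4a$ for $P$ implies $|f-P|>3a$ at that point. Conversely, $|f-\widehat P|>5a$ implies a residual above $4a$ for $\widehat P$. By (5.12) and the definition of $\widehat P$, with $S=S(x)$,

$$\nu\big(S\cap\{|f-\widehat P|>5a\}\big)\le\tfrac25\nu(S)+3J/M\le\tfrac12\nu(S).$$

So $|P-\widehat P|\le8a$ on two fifths of $S$. The Remez inequality gives $|\widehat f_a(x)-f(x)|\le C_0a$, with $C_0=C_0(d,m)\ge1$. Call $x$ *bad at precision $a$* if this last inequality fails.

**Step 3: The measure of the bad set.** If $a\ge r$, all the trees equal $\{\mathcal D\}$ and (5.13) holds with $P=0$. No point is then bad for large $n$.

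Let $a<r$ and put $\alpha=\log_2(r/a)$. Every cube of $T_k$ other than $\mathcal D$ has oscillation larger than $a$. For each level $i\ge1$ at which a cube with oscillation larger than $a$ exists, put $\kappa(i)=iD(\alpha/i)$. Put $\kappa(0)=0$ and $\mu(i)=di-\kappa(i)$. Then:

- there are at most $r2^{\kappa(i)}$ such cubes, of total volume at most $r2^{-\mu(i)}$;
- $(\alpha,\kappa(i),\mu(i))\in\mathcal C$;
- $\mu(i)$ is non-decreasing in $i$.

We have $M+1\gtrsim n2^{-2\alpha}/J^4$. Let $\ell=\log_2n-C_2\log_2J$, with $C_2$ a large enough constant.

Each cube of level $J$ in a tree contains a queried point. The points with $j=J$ therefore have measure at most $n2^{-Jd}$, which is negligible. We group the other bad points as follows.

For finite $R$, group them according to $(j_1,\dots,j_{R-1})$. For $R=\infty$, the non-decreasing sequence $j_0,\dots,j_{J+1}$ has a first index $k$ with $j_k=j_{k-1}$; group the points according to $(k,j_k,j)$. In both cases the number of groups is at most a power of $\log n$, and $j$ and $l$ are constant on each group.

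We claim that every group $E$ satisfies

$$a^\pi|E|\lesssim2^{-\pi v_R\ell}.\tag{5.14}$$

It suffices to exhibit a point satisfying the constraints of (3.1) or (3.2), with $\ell$ in place of $1$ and with $h=\alpha$, whose objective is $\alpha+\mu^*/\pi$ for some $\mu^*$ with $|E|\lesssim2^{-\mu^*}$. Homogeneity then gives $\alpha+\mu^*/\pi\ge v_R\ell$. We may assume that $|E|>0$.

*Case $l\le j$.* The definition of $l$ gives $M+1\lesssim J2^{\kappa(j)}$, so $2\alpha+\kappa(j)\ge\ell$. Since $E\subset U$, we take all the triples equal to $(\alpha,\kappa(j),\mu(j))$.

*Case $l>j$.* For $x\in E$, condition (5.13) fails for every $P$, so $\omega(S(x))>a$. Thus $|E|\le r2^{\kappa(l)-dl}$. Define $\mu^*$ and $\kappa^*$ by

$$2^{-\mu^*}=\max\{|E|/r,\ 2^{-dl}\},\qquad\kappa^*=dl-\mu^* .$$

Then $0\le\kappa^*\le\kappa(l)$, so $(\alpha,\kappa^*,\mu^*)\in\mathcal C$. By maximality of $l$,

$$2^{-dl}\lesssim2^{-\mu(j)}J/M,\qquad\text{hence}\qquad2\alpha+\kappa^*+\mu^*-\mu(j)\ge\ell.\tag{5.15}$$

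Now let $1\le k<R'$ be an index for which $j_{k-1}$ and $j_k$ are constant on $E$. The set $E$ is covered by at most $2^dr2^{\kappa(j_k)}$ cubes $Q$ of level $j_k+1\le J$. These cubes lie in $U_{k-1,j_{k-1}}$ and do not belong to $T_k$.

Each such cube has a polynomial $P_Q$ fitting the answers of round $k$ within $2a$. The set $B_Q=Q\cap\{|f-P_Q|>3a\}$ therefore contains no point of that round. By (5.12),

$$|B_Q|\le r2^{-\mu(j_{k-1})}J/M .$$

If $x\in E\cap Q$, then $S(x)\subset Q$ and (5.13) fails for $P_Q$. So $x$ lies in $B_Q$, or in a dyadic subcube of $Q$ in which $B_Q$ has density above $1/10$. The maximal such subcubes are disjoint, which gives $|E\cap Q|\le11|B_Q|$. Hence

$$|E|\lesssim2^{\kappa(j_k)-\mu(j_{k-1})}J/M .$$

The same bound holds for $2^{-dl}$, by (5.15) and the monotonicity of $\mu(\cdot)$. Therefore

$$2\alpha+\kappa(j_k)+\mu^*-\mu(j_{k-1})\ge\ell.\tag{5.16}$$

For finite $R$, take the triples $(\alpha,\kappa(j_k),\mu(j_k))$ for $k<R$, followed by $(\alpha,\kappa^*,\mu^*)$. The constraints of (3.1) are then exactly (5.16) and (5.15).

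For $R=\infty$, use the index with $j_k=j_{k-1}$. Take $\kappa=\min\{\kappa(j_k),\kappa^*\}$, $\mu=\mu^*$ and $\mu'=\mu(j_k)$. The constraints of (3.2) follow from (5.9), (5.15), (5.16) and $\mu(j_k)\le\mu(j)$. This proves (5.14).

**Step 4: Combining the precisions.** At each $x$, start from $y=0$ and go through the precisions in decreasing order. At precision $a$, replace $y$ by the point of $[y-3C_0a,\,y+3C_0a]$ nearest to $\widehat f_a(x)$. Let $\widehat f(x)$ be the final value.

Until $x$ is bad for the first time, the current value is $\widehat f_a(x)$. If $x$ is first bad at precision $a$, the error before that step is at most $2C_0a$, and the remaining moves total at most $6C_0a$. If $x$ is never bad, the final error is $O(1/n)$. Thus

$$\|\widehat f-f\|_{L^\pi}^\pi\lesssim n^{-\pi}+\sum_aa^\pi\,\big|\{x\text{ bad at precision }a\}\big|\lesssim n^{-\pi v_R}(\log n)^C .$$

We always have $|\widehat f|\lesssim n$, so the exceptional event of Step 2 contributes a negligible amount to the expectation. $\square$

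## 5.6 Proof of Corollary 3.6

The exponents do not depend on $m$, so Theorem 3.5 gives $0<v_1\le v_2\le v_\infty$. Note also that $(h,\kappa,0)\in\mathcal C$ if and only if $\kappa/d\le h/\bar H$.

Suppose that a minimiser $H$ of (1.2) has $D(H)/d\le H/\bar H$. Put $(h,\kappa,\mu)=(H,D(H),d-D(H))/(2H+d)$ and $\mu'=0$. This point is feasible in (3.2), so $v_\infty=v_1$.

Conversely, suppose that $v_2=v_1$, and take a minimiser of (3.1) with $R=2$. Then

$$v_1=h+\mu_2/\pi\ge v_1(2h+\kappa_2+\mu_2)\ge v_1(1+\mu_1).$$

Hence $\mu_1=0$ and $2h+\kappa_2+\mu_2=1$. Since $v_1<1/2$, equality also forces $(h,\kappa_2,\mu_2)$ to be proportional to $(H,D(H),d-D(H))$ for a minimiser $H$ of (1.2). The first constraint gives $\kappa_1\ge\kappa_2$. By (5.9), $(h,\kappa_2,0)\in\mathcal C$, that is, $D(H)/d\le H/\bar H$. $\square$

# 6 Appendix

## 6.1 Classical results used in the proofs

*Branching random walk* (Biggins [3]). In Models I and II, for $H_0<H<\bar H$, almost surely

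$$j^{-1}\log_2\operatorname{Card}\{Q\text{ of level }j:\ \Pi_Q\ge2^{-jH}\}\longrightarrow D(H).\tag{6.1}$$

*Moments of the total mass.* In Model I, let $Z=Z_{\mathcal D}$. For $p>1$, we have $\mathbb EZ^p<\infty$ if $\zeta_0(p)>1$ [13]. Since $A$ has all negative moments, so does $Z$ [18, 16].

*Relative deviations* (Vapnik and Chervonenkis; see [5, Section 5.1]). Let $\mathcal E$ be a class of sets of Vapnik–Chervonenkis dimension $V$, and let $\nu_M$ be the empirical law of $M$ independent points with law $\nu$. For a universal constant $c>0$ and all $u>0$,

$$\mathbb P\big[\exists E\in\mathcal E:\ \nu(E)>2\nu_M(E)+u/M\ \text{ or }\ \nu_M(E)>2\nu(E)+u/M\big]\le8(2M+1)^Ve^{-cu}.\tag{6.2}$$

*Remez inequality* [6]. A polynomial bounded by $1$ on a subset of a cube of relative measure at least $2/5$ is bounded on the whole cube by a constant depending only on $d$ and $m$.

## 6.2 Proof of Proposition 2.5

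The ratios in (2.4) are at most one and $\zeta$ is continuous. It is therefore enough to treat fixed rational exponents $p_1\le\dots\le p_R\le p_A$. We write $\Pi_j$ and $Z_j$ for the variables attached to the cube of level $j$ containing $x$.

**Model II.** On a cube $Q$, the terms indexed by strict ancestors of $Q$ add up to a polynomial of degree at most $d$. So $\omega(Q)\le\Pi_Q/(1-a_+)$.

The terms indexed by strict descendants of $Q$ vanish at the $3^d$ vertices of the children of $Q$. On these points, the tensor product of second differences annihilates polynomials of degree at most $d$ and maps $\varphi_Q$ to $(-2)^d$. Its coefficients have absolute sum $4^d$. Hence $\omega(G(Q))\ge2^{-d}\Pi_Q$. So $f$ is exposed, and $\omega_j\asymp\Pi_j$.

By independence, the left-hand side of (2.4) has expectation at most a constant times $\prod_k2^{-(l_k-i_k)\zeta(p_k)}$. There are at most $(l_R+1)^{2R}$ tuples with a given $l_R$. Markov's inequality and the Borel–Cantelli lemma give (2.4).

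**Model I.** The function $f$ is monotone, hence exposed, and $\omega_j=\Pi_jZ_j/2$. The function $(\zeta_0(p)-1)/p$ vanishes at $1$ and increases strictly up to $p_A$. So $\mathbb EZ^{p_k}<\infty$ for every $k$.

Let $z$ be the minimum of $1$ and of the $Z_Q$ over all cubes of level at most $l_R$. Since $Z$ has all negative moments, the Borel–Cantelli lemma shows that almost surely $z\ge c_\eta2^{-\eta l_R}$ for every $\eta>0$ and all $l_R$, with a random constant $c_\eta>0$.

For $k<R$, split the mass of the interval of level $l_k$ into the mass of its subinterval of level $i_{k+1}$ and the rest. This gives

$$Z_{l_k}=U_kZ_{i_{k+1}}+V_k,\qquad U_k=\Pi_{i_{k+1}}/\Pi_{l_k}.$$

Put $S_k=U_k+V_k$ for $k<R$, and $S_R=Z_{l_R}$. Then $Z_{l_k}\le S_kZ_{i_{k+1}}/z$ for $k<R$. Since $p_k\le p_{k+1}$,

$$\prod_{k=1}^R\Big(\frac{\omega_{l_k}}{\omega_{i_k}}\Big)^{p_k}\le z^{-(p_1+\dots+p_R)}\prod_{k=1}^R\Big(\frac{\Pi_{l_k}}{\Pi_{i_k}}\Big)^{p_k}S_k^{p_k}.$$

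For fixed $x$, the $2R$ variables $\Pi_{l_k}/\Pi_{i_k}$ and $S_k$ depend on disjoint sets of weights, so they are independent. For $k<R$ we have $S_k=\mathbb E[Z_{l_k}\mid U_k,V_k]$, and Jensen's inequality gives $\mathbb ES_k^{p_k}\le\max\{1,\mathbb EZ^{p_k}\}$.

The last product in the display therefore has expectation at most a constant times $\prod_k2^{-(l_k-i_k)\zeta(p_k)}$. We integrate in $x$, apply the Borel–Cantelli lemma as in Model II, and use the lower bound on $z$. This proves (2.4). $\square$
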